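# Convex Bilevel Optimization without Lipschitz Hessians: √d Samples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex stochastic objective can be minimized from a number of samples that does not depend on the dimension. We show that this fails for bilevel problems, and we determine what replaces it. Consider a stochastic bilevel problem with Lipschitz gradients, a strongly convex lower level, and a convex population hyperobjective in $d$ variables. At any fixed small accuracy, its sample complexity is $\Theta(\sqrt d)$. With $n\le d$ samples, the minimax excess risk is $\min\{1,(\sqrt d/n)^{1/3}\}$ up to logarithmic factors. If the hyperobjective is linear, the minimax risk is $\Theta(\min\{1,d^{1/4}/\sqrt n\})$ for all $n$. The lower bounds hold for every estimator, on well-conditioned instances. The upper bounds do not depend on the lower-level dimension. It follows that no algorithm, private or not, attains the single-level rate on this class. We also give a differentially private algorithm that needs only $O(d^{3/4})$ samples at fixed accuracy and privacy level.

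## 1 Introduction

Hyperparameter tuning and meta-learning ask for a variable $x$ whose quality is known only after a model $y$ has been trained. When both stages depend on an unknown distribution $P$, the task is *bilevel stochastic optimization*:

$$
\min_{x\in\mathcal X}\Big\{\Phi(x):=\mathbb E_{z\sim P}\,f(x,y^*(x),z)\Big\}\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{z\sim P}\,g(x,y,z).\tag{Bilevel SO}
$$

Here $\mathcal X$ is the unit ball of $\mathbb R^d$, $g$ is strongly convex in $y$, and the learner sees $n$ samples from $P$.

Without a lower level, convexity of $\Phi$ is all that is needed. Stochastic gradient descent (SGD) has excess risk $O(1/\sqrt n)$ in every dimension, even if the individual Lipschitz losses are not convex. For convex losses, $(\varepsilon,\delta)$-differential privacy (DP) adds a term $\sqrt{d\log(1/\delta)}/\varepsilon n$ [3].

Private bilevel optimization was studied by Kornowski [2] and by Lowy and Liu [1]. In the convex case, [1] gives a population bound with statistical term $n^{-1/4}$ and conjectures that $n^{-1/2}$ is possible. Its first open problem is the optimal rate for convex Bilevel SO. That bound does not assume Lipschitz Hessians. It does assume that the empirical hyperobjective of *every* data set is convex.

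Other dimension-free guarantees also need more than convexity of $\Phi$. They use a Lipschitz lower-level Hessian [4, 5] or, for compositional problems, a smooth outer function or convex layers [6, 7]. Recent lower bounds [8, 9, 10] count oracle calls, and do not show that the dimension must enter. Without such extra assumptions, the best bounds we know of are $\Omega(1/\sqrt n)$ and the uniform convergence bound $\tilde O(\sqrt{d/n})$. The latter is vacuous when $d\ge n$.

> **Question 1.** Does convexity of $\Phi$ make Bilevel SO as easy as single-level stochastic optimization? If not, what is the optimal rate?

**Contribution 1.** It does not. In Section 3 we prove that the minimax excess risk is

$$
\tilde\Theta\Big(\min\Big\{1,\big(\sqrt d/n\big)^{1/3}\Big\}\Big)\qquad\text{for all }n\le d.\tag{1}
$$

So learning is impossible with $o(\sqrt d)$ samples, and becomes possible long before uniform convergence holds. At $n=d$ the optimal error is $\tilde\Theta(n^{-1/6})$. Hence the convexity of empirical hyperobjectives cannot be removed from the bound or from the conjecture in [1].

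For private algorithms on this class, the available tool is the exponential mechanism, as in [1]. It needs a number of samples at least linear in $d$.

> **Question 2.** Can a private algorithm solve convex Bilevel SO with $o(d)$ samples?

**Contribution 2.** Yes. Section 4 gives an $(\varepsilon,\delta)$-DP algorithm whose sample size grows as $d^{3/4}$, independently of $d_y$.

Two gaps remain. For $n>d$, our general upper and lower bounds differ by a factor of at most $\tilde O(d^{1/6})$. Under privacy, we only locate the exponent of $d$ in $[1/2,3/4]$.

### 1.1 Technical overview

**Techniques for the upper bounds.** Without a Lipschitz Hessian, the empirical hypergradient need not be close to the true one. We therefore use function values, which $m$ samples determine to within $1/\sqrt m$ at any fixed point. We prove a PAC-Bayes bound for a Gaussian prior of scale $\sigma$ in which the first $1/\sigma$ nats of divergence are free. As a result, the smoothed empirical hyperobjective is $O(1/\sqrt m)$-accurate on a whole ball of radius $\sqrt\sigma$.

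A chain of proximal steps and a multilevel estimator turn these local models into nearly unbiased subgradients, at a cost of $\tilde O(1/\sigma)$ samples each. Accuracy $\alpha$ needs $\sigma\approx\alpha/\sqrt d$ and $1/\alpha^2$ steps, so $\sqrt d/\alpha^3$ samples in total. PAC-Bayes bounds involving gradient norms appear in [14], Gaussian smoothing with ball subproblems in [15], and multilevel debiasing in [16, 17].

**Techniques for the lower bounds.** We hide the true objective among exponentially many convex candidates. Exponentially many decoys were used in [11, 12] to defeat empirical risk minimization, and a slope was hidden under small value errors in [13] to prove query lower bounds. Our instances must defeat every estimator, and their objectives must be exactly convex.

To achieve this, the lower level learns the true candidate in two ways. Near the center of the domain it reads a signal of size $1/\sqrt n$, which is too faint for the learner. Farther out it reads a larger signal, which sampling noise imitates for some decoy. The exponent $1/3$ requires candidates built from sparse nonnegative vectors. The main technical step is a Lipschitz detector for such vectors. It caps the load on each coordinate, as in the regularization of sparse random graphs [18].

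## 2 Preliminaries

**Notation and assumptions.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. For a distribution $Q$, put $F_Q=\mathbb E_Qf$, $G_Q=\mathbb E_Qg$, $y_Q(x)=\arg\min_yG_Q(x,y)$ and $\Phi_Q(x)=F_Q(x,y_Q(x))$. A data set $S$ is identified with its empirical distribution. Thus $\Phi=\Phi_P$ and $y^*=y_P$. Let $\Phi^*=\min_{\mathcal X}\Phi$.

Fix $L\ge2$. The constants $c,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $L$. A tilde hides logarithms. Lower bounds assume that $d$ exceeds an absolute constant.

**Assumption 2.1.** The losses are defined on $\mathbb R^d\times\mathbb R^{d_y}\times\mathcal Z$, and the following hold for all $x,z,z'$.

1. $f(\cdot,\cdot,z)$ is $L$-Lipschitz. Both $f(\cdot,\cdot,z)$ and $g(\cdot,\cdot,z)$ have $L$-Lipschitz gradients.
2. $g(x,\cdot,z)$ is $(1/L)$-strongly convex.
3. If $Q$ is $P$ or a data set, then $\|\nabla_yg(x,y_Q(x),z)\|\le L$ and $|f(x,y_Q(x),z)-f(x,y_Q(x),z')|\le L$.

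**Assumption 2.2.** $\Phi$ is convex on $\mathbb R^d$.

By Assumption 2.1, $y_Q$ is $L^2$-Lipschitz and $\Phi_Q$ is $O(1)$-Lipschitz. The *minimax risk* is

$$
\mathcal R(n,d)=\sup_{f,g}\ \inf_{\hat x}\ \sup_P\ \mathbb E\,\Phi(\hat x)-\Phi^*.
$$

The suprema range over instances satisfying both assumptions, with any $d_y$. The estimator $\hat x\in\mathcal X$ knows $f$ and $g$, sees $n$ samples, and has unlimited computation. We write $\mathcal R_{\rm lin}(n,d)$ when $\Phi$ must also be linear on $\mathcal X$.

We use the standard guarantee for projected SGD on $\mathcal X$. Let $x^*$ minimize $\Phi$ over $\mathcal X$. Suppose that at every $x\in\mathcal X$ we can draw $\hat w$ with $\mathbb E\|\hat w\|^2\le V$ and $\mathbb E\langle\hat w,x-x^*\rangle\ge\Phi(x)-\Phi^*-a$. Then the average $\hat x$ of $T$ iterates satisfies

$$
\mathbb E\,\Phi(\hat x)-\Phi^*\le a+2\sqrt{V/T}.\tag{2}
$$

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all $S,S'$ that differ in one record. We use the Gaussian and exponential mechanisms and basic composition [24].

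## 3 Convex bilevel stochastic optimization

**Theorem 3.1 (Minimax rates).** For all $n$ and all sufficiently large $d$,

$$
\frac{c}{\log^{3/2}d}\min\Big\{1,\Big(\frac{\sqrt d}{n}\Big)^{1/3},\frac{d^{1/3}}{\sqrt n}\Big\}\ \le\ \mathcal R(n,d)\ \le\ \tilde O\Big(\min\Big\{1,\Big(\frac{\sqrt d}{n}\Big)^{1/3},\sqrt{\frac dn}\Big\}\Big),
$$

$$
\mathcal R_{\rm lin}(n,d)\asymp\min\Big\{1,\frac{d^{1/4}}{\sqrt n}\Big\}.
$$

In particular, (1) holds. For each fixed, sufficiently small $\alpha$, excess risk $\alpha$ takes $\Theta_\alpha(\sqrt d)$ samples, with no logarithms in $d$.

This follows from Theorems 3.4 and 3.5 below.

### 3.1 Conceptual algorithms and excess risk upper bounds

All our algorithms rest on the following lemma, which does not use convexity.

**Lemma 3.2 (Generalization near a Gaussian).** Fix $x_0$, $\sigma\le d^{-1/2}$ and $\beta\in(0,1)$. Let $\gamma=\mathcal N(x_0,\sigma^2I)$ and $S\sim P^m$. With probability at least $1-\beta$, every distribution $q$ on $\mathbb R^d$ satisfies

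$$
\mathbb E_{x\sim q}|\Phi_S(x)-\Phi(x)|\lesssim\frac{\log(2/\beta)+\sigma\,\mathrm{KL}(q\|\gamma)}{\sqrt m}.
$$

Let $\xi$ be $\mathcal N(0,\sigma^2I)$ conditioned on $\|\xi\|\le2\sigma\sqrt d$. Put $H(x)=\mathbb E\,\Phi(x+\xi)$ and $H_S(x)=\mathbb E\,\Phi_S(x+\xi)$. The law of $x_0+v+\xi$ has divergence at most $\|v\|^2/2\sigma^2+\log(4/3)$ from $\gamma$. This gives:

**Corollary 3.3 (Local uniform convergence).** With probability at least $1-\beta$,

$$
\sup_{\|x-x_0\|\le\sqrt\sigma}|H_S(x)-H(x)|\lesssim\frac{\log(2/\beta)}{\sqrt m}.
$$

For the next algorithm, rescale $f$ so that $\Phi$ is 1-Lipschitz.

> **Algorithm 1: A multilevel subgradient estimator**
>
> **Input:** $x\in\mathcal X$ and $\alpha\in(0,1/2]$.
>
> 1. Set $\sigma=\alpha/\sqrt d$, $K=\lceil\log_2(1/\alpha)\rceil$, $r=\min\{\sqrt\sigma,\alpha/K\}$ and $m_0=\lceil CK^2/r^2\rceil$.
> 2. Draw $\kappa\in\{0,\dots,K-1\}$ with $\mathbb P(\kappa\ge k)=4^{-k}$. Set $x_0=x$ and $w_0=0$.
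> 3. For $k=0,\dots,\kappa$, take a fresh batch $S_k$ of size $4^km_0$, set $\lambda_k=2^{-k}/r$, and compute
> $$x_{k+1}\in\arg\min_{\|u-x_k\|\le r}\Big\{H_{S_k}(u)-\langle w_k,u\rangle+\tfrac{\lambda_k}{2}\|u-x_k\|^2\Big\},\qquad w_{k+1}=w_k-\lambda_k(x_{k+1}-x_k).$$
>
> **Output:** $\hat w=\sum_{k\le\kappa}4^k(w_{k+1}-w_k)$.

The centers $x_k$ move because values determine the subgradient at a prescribed point only poorly. They determine a subgradient at *some* nearby point much better.

**Theorem 3.4 (Upper bounds).** Projected SGD with Algorithm 1 has expected excess risk $O(\alpha)$ and uses at most

$$
C\big(\sqrt d\,K^4\alpha^{-3}+K^6\alpha^{-4}\big)
$$

samples. Moreover, $\mathcal R(n,d)\lesssim\sqrt{d\log(2n)/n}$ and $\mathcal R_{\rm lin}(n,d)\lesssim d^{1/4}/\sqrt n$.

The first statement gives risk $\tilde O((\sqrt d/n)^{1/3})$ for $n\le d^2$, and the second covers $n>d^2$. The proofs are in Appendix A.

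### 3.2 Excess risk lower bounds

**Theorem 3.5 (Lower bounds).** The lower bounds of Theorem 3.1 hold on instances in which $\mathcal Z$ is finite, $d_y=O(d)$, and $f$ is one coordinate of $y$. In these instances $g$ is $0.9$-strongly convex in $y$ and has a $1.1$-Lipschitz gradient in $(x,y)$.

The proof has two parts. The first turns a family of convex functions into a bilevel problem. For $v\in\mathbb R^N$, let $\|v\|_*$ be the infimum of $\sum_a\|v^a\|$ over decompositions $v=\sum_av^a$ into vectors with at most $d/\log N$ nonzero entries. This norm dominates $\|v\|$, and equals it on such vectors. Its only purpose is to keep $d_y=O(d)$.

**Proposition 3.6 (Reduction).** Let $N\ge256$ and $\log N\le\min\{n,d/2\}$. Let $\Phi_1,\dots,\Phi_N$ be convex and 1-Lipschitz on $\mathbb R^d$, and let $\Phi_0$ be any function. Let $\chi:\mathbb R^d\to[0,\infty)^N$ be 1-Lipschitz and bounded by 1 in $\|\cdot\|_*$. Suppose that:

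- (i) $|\Phi_j(x)-\Phi_0(x)|\le\big(\sqrt{\log N}\,\chi_j(x)+1\big)/\sqrt n$ for all $x$ and $j$;
- (ii) each $x\in\mathcal X$ satisfies $\Phi_j(x)<\min_{\mathcal X}\Phi_j+\alpha$ for at most $N^{1/4}$ indices $j$.

Then there are $f,g$ as in Theorem 3.5 and distributions $P_j$ with $\Phi_{P_j}=c_1\Phi_j$, for an absolute constant $c_1>0$. Every estimator has expected excess risk at least $c_1\alpha/2$ on some $P_j$.

The second part constructs $\chi$. For linear objectives, thresholded inner products suffice. For sparse nonnegative vectors they do not, since many active vectors may share the same few coordinates.

**Lemma 3.7 (A Lipschitz detector).** Let $d$ be large and let $100\le M\le d^{1/3}$ be an integer. Put $b=d/M$ and $\theta=(M^3/d)^{1/4}/8$. There are sets $S_1,\dots,S_N\subseteq[d]$ with

$$
c\sqrt{Md}\le\log N\le\sqrt{Md},\qquad \big||S_j|-b\big|\le\theta b,
$$

and a map $\Xi:[0,1]^d\to[0,\infty)^N$ with $\Xi(0)=0$, such that

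$$
\Xi_j(u)\ge\Big|\frac1b\sum_{i\in S_j}u_i-\frac1d\sum_{i=1}^du_i\Big|-2\theta,\qquad\|\Xi(u)-\Xi(u')\|_*\lesssim\sqrt{\frac{\log d}{b}}\,\|u-u'\|.
$$

See Appendix B for the proofs.

**Remark 3.8 (Compositional problems).** Theorem 3.1 also holds for convex objectives $\varphi(x,\mathbb E\,h(x,z))$, where $\varphi$ is Lipschitz and $h$ is bounded and Lipschitz in $x$. The upper bounds use the bilevel structure only through inequality (3) below. For the lower bounds, define $\varphi$ in Appendix B.1 on the graphs of $m_j$ instead of $y_j$.

## 4 Private convex bilevel optimization

Theorem 3.5 applies to private algorithms too. For $d^{-1/6}\le\alpha\le c/\log^{3/2}d$, they need $\tilde\Omega(\sqrt d/\alpha^3)$ samples. In that range and at constant $\varepsilon$, single-level convex problems need only $\tilde O(\sqrt d/\alpha)$ [3].

Noise cannot simply be added to the empirical hypergradient, because Assumption 2.1 does not make its sensitivity small. We use instead the penalty function of [20], which was also used in [2]:

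$$
W_S(x)=\frac1t\Big[\min_y\{G_S(x,y)+tF_S(x,y)\}-\min_yG_S(x,y)\Big].
$$

Its gradient has sensitivity $O(1/mt)$ on batches of size $m$. However, $W_S$ is close to a convex function only in value, so its gradient at $x$ may be uninformative. We therefore take the gradient at a nearby point chosen by the exponential mechanism.

> **Algorithm 2: A private subgradient estimator**
>
> **Input:** $x\in\mathcal X$, accuracy $\alpha$, and a fresh batch $S$ of size $m$.
>
> 1. Set $\sigma=\alpha/\sqrt d$, $\eta=\alpha d^{-1/4}$, $t=\alpha^2\eta$ and $\varsigma=C\sqrt{\log(2/\delta)}/(\varepsilon mt)$.
> 2. Draw $U$ with density proportional to $\exp\big(-[\eta W_S(x+u)+\|u\|^2/2]/\sigma^2\big)$.
>
> **Output:** $\hat w=\nabla W_S(x+U)+\mathcal N(0,\varsigma^2I)$.

**Theorem 4.1.** Let $\varepsilon,\delta\in(0,1]$ and $\alpha\le1/(2L^2)$. For a suitable $m$, projected SGD with Algorithm 2 is $(\varepsilon,\delta)$-DP under Assumption 2.1. If Assumption 2.2 also holds, its expected excess risk is $O(\alpha)$. It uses

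$$
n\lesssim\frac{d^{3/4}\sqrt{\log(2/\delta)}}{\varepsilon\alpha^5}+\frac{\sqrt d}{\alpha^8}
$$

samples.

The point $U$ depends on the data, but little enough for Lemma 3.2 to apply. The proof is in Appendix C.

## 5 Conclusion and discussion

Under first-order smoothness, convex bilevel problems have sample complexity $\Theta(\sqrt d)$. This lies strictly between the dimension-free complexity of single-level problems and the linear cost of uniform convergence. Three questions remain open.

1. Is $d^{1/3}/\sqrt n$ the optimal rate for $n>d$?
2. Can a private algorithm succeed with $\tilde O(\sqrt d)$ samples?
3. Can a polynomial-time algorithm succeed with $d^{1-\Omega(1)}$ samples?

# Appendix

## A Proofs for Section 3.1

### A.1 Proof of Lemma 3.2

Define

$$
h(x,z)=\big(f(x,y^*(x),z)-\Phi(x),\ L^2\nabla_yg(x,y^*(x),z)\big),\qquad\Psi(x)=\Big\|\frac1m\sum_{z\in S}h(x,z)\Big\|.
$$

The map $h$ has mean zero for every $x$. By Assumption 2.1, it is bounded by $B$ and $B$-Lipschitz in $x$, for some $B=O(1)$. Strong convexity gives $\|y_S(x)-y^*(x)\|\le L\|\nabla_yG_S(x,y^*(x))\|$. Hence

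$$
|\Phi_S(x)-\Phi(x)|\le\sqrt2\,\Psi(x).\tag{3}
$$

We have $\mathbb E_S\Psi(x)\le B/\sqrt m$, and one record changes $\Psi$ by at most $2B/m$. By McDiarmid's inequality, with probability at least $1-\beta/2$,

$$
\mathbb E_\gamma\Psi\lesssim\log(2/\beta)/\sqrt m.\tag{4}
$$

**The gradient of $\Psi$ is usually small.** By the theorems of Rademacher and Fubini, for almost every $x$ the Jacobian $D_xh(x,z)$ exists for $P$-almost every $z$. It has mean zero by dominated convergence, norm at most $B$, and rank at most $d$. Let $J_S(x)$ be its average over $S$. Then $\|\nabla\Psi\|\le\|J_S\|$ almost everywhere.

Independent centered matrices satisfy $\mathbb E\|\sum A_i\|_{S_p}^2\lesssim p\sum\mathbb E\|A_i\|_{S_p}^2$ in the Schatten norm $S_p$, for $p\ge2$ [22]. Taking $p=2+\log d$ gives $\mathbb E\|J_S(x)\|\lesssim B\sqrt{\log(2d)/m}$. By McDiarmid's inequality, $\|J_S(x)\|$ exceeds its mean by $u$ with probability at most $e^{-mu^2/2B^2}$. Therefore

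$$
\mathbb E_S\exp\big(m\|J_S(x)\|^2/8B^2\big)\le(2d)^C.
$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\beta/2$,

$$
\mathbb E_\gamma\exp\big(m\|\nabla\Psi\|^2/8B^2\big)\le2(2d)^C/\beta.\tag{5}
$$

**Change of measure.** The Maurey–Pisier inequality [21] states that every Lipschitz $\phi$ satisfies

$$
\mathbb E_\gamma e^{\phi-\mathbb E_\gamma\phi}\le\mathbb E_\gamma e^{\pi^2\sigma^2\|\nabla\phi\|^2/8}.
$$

Apply it to $\phi=\sqrt m\,\Psi/(\pi\sigma B)$. Then (5) and the Donsker–Varadhan inequality give, for every $q$,

$$
\mathbb E_q\Psi\le\mathbb E_\gamma\Psi+\frac{\pi\sigma B}{\sqrt m}\Big(\mathrm{KL}(q\|\gamma)+C\log(2d)+\log\frac2\beta\Big).
$$

Since $\sigma\log(2d)\lesssim1$, the lemma follows from (3) and (4). ∎

### A.2 Proof of Theorem 3.4

The function $H$ is convex and 1-Lipschitz, and $\Phi\le H\le\Phi+2\alpha$.

**The proximal chain.** Imagine running all $K$ levels of Algorithm 1. Each $S_k$ is independent of $x_k$. By Corollary 3.3 and the choice of $m_0$, with probability at least $1-\alpha$,

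$$
\sup_{\|u-x_k\|\le r}|H_{S_k}(u)-H(u)|\le\lambda_kr^2/16\qquad\text{for all }k<K.\tag{6}
$$

Let $\bar x_{k+1}$ be the unconstrained minimizer of the level-$k$ objective with $H$ in place of $H_{S_k}$. Then $\bar w_{k+1}:=w_k-\lambda_k(\bar x_{k+1}-x_k)$ belongs to $\partial H(\bar x_{k+1})$. We claim that (6) implies

$$
\|\bar x_{k+1}-x_k\|\le r,\qquad\|x_{k+1}-\bar x_{k+1}\|\le r/2.\tag{7}
$$

The first inequality implies the second. It makes $\bar x_{k+1}$ feasible, so strong convexity and (6) give $\frac{\lambda_k}2\|x_{k+1}-\bar x_{k+1}\|^2\le\lambda_kr^2/8$.

For $k=0$, the first inequality holds because $\|\bar w_1\|\le1$. For $k\ge1$, we have

$$
\bar x_{k+1}=\mathrm{prox}_{H/\lambda_k}(x_k+w_k/\lambda_k),\qquad\bar x_k=\mathrm{prox}_{H/\lambda_k}(\bar x_k+\bar w_k/\lambda_k).
$$

Since $w_k-\bar w_k=-2\lambda_k(x_k-\bar x_k)$, the two arguments differ by $\bar x_k-x_k$. Proximal maps are nonexpansive, so induction gives $\|\bar x_{k+1}-\bar x_k\|\le r/2$. Hence $\|\bar x_{k+1}-x_k\|\le r$, which proves (7).

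**Bias.** By (7), $\|w_K-\bar w_K\|\le2^{-K}\le\alpha$ and $\|\bar x_K-x\|\le Kr\le\alpha$. The subgradient inequality at $\bar x_K$ gives

$$
\langle w_K,x-x^*\rangle\ge H(x)-H(x^*)-4\alpha.
$$

Whether or not (6) holds, $\|w_{k+1}-w_k\|\le2^{-k}$, so $\|w_K\|\le2$. Also $\mathbb E\hat w=\mathbb Ew_K$, because $\kappa$ is independent of the batches. Therefore

$$
\mathbb E\langle\hat w,x-x^*\rangle\ge\Phi(x)-\Phi^*-12\alpha.
$$

**Variance and sample size.** We have $\|\hat w\|\le2^{\kappa+1}$ and $\mathbb E4^\kappa\le K$. By (2), $T=K4^K$ steps give excess risk at most $16\alpha$.

One call uses at most $2\cdot4^\kappa m_0$ samples. By Chernoff's bound, the sum of the $T$ values of $4^\kappa$ exceeds $6TK$ with probability at most $2^{-6TK/4^K}\le\alpha$. In that event we stop and output $0$, which adds $O(\alpha)$ to the risk. The sample size is then at most $12TKm_0$, which is the stated bound.

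**Uniform convergence.** The function $\Psi$ is $B$-Lipschitz. McDiarmid's inequality and a union bound over a $(1/n)$-net give $\mathbb E\sup_{\mathcal X}\Psi\lesssim\sqrt{d\log(2n)/n}$ for $S\sim P^n$. By (3), any minimizer of $\Phi_S$ has this risk.

**Linear hyperobjectives.** Take $\sigma=1/(16\sqrt d)$ and $r=\sqrt\sigma$. Then $H=\Phi$ on the ball $r\mathcal X$. Using all $n$ samples, minimize $H_S$ over $r\mathcal X$ and divide the result by $r$. By linearity, the excess risk is at most $(2/r)\sup_{r\mathcal X}|H_S-H|$. By Corollary 3.3, its expectation is $O(d^{1/4}/\sqrt n)$. ∎

## B Proofs for Section 3.2

### B.1 Proof of Proposition 3.6

We use a dimension-free extension theorem.

**Lemma B.1 (Wells [19]).** Let $D\subseteq\mathbb R^k$ be closed. Suppose that $E:D\to\mathbb R$ and $V:D\to\mathbb R^k$ satisfy, for all $a,a'\in D$,

$$
\|V(a)-V(a')\|\le\rho\|a-a'\|,\qquad|E(a')-E(a)-\langle V(a),a'-a\rangle|\le\rho\|a-a'\|^2.
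$$

Then $E$ extends to $\mathbb R^k$ with a $5\rho$-Lipschitz gradient that equals $V$ on $D$.

Indeed, with $\Gamma=5\rho$ the hypotheses imply Wells's condition for a $\Gamma$-Lipschitz gradient:

$$
E(a')-E(a)-\tfrac12\langle V(a)+V(a'),a'-a\rangle\le\tfrac\Gamma4\|a-a'\|^2-\tfrac1{4\Gamma}\|V(a)-V(a')\|^2.
$$

**The distributions.** Let $K=\lceil16\log N\rceil$. By Hoeffding's inequality, there are words $\omega_1,\dots,\omega_N\in\{\pm1\}^K$ with $\|\omega_i-\omega_j\|\ge\sqrt K$ for $i\ne j$. Put

$$
s=\frac1{10\sqrt n},\qquad\mu=s\sqrt{\log N}\le\frac1{10}.
$$

A record is $z=(\zeta,\omega)\in\{\pm1\}^N\times\{\pm1\}^K$. Under $P_j$ its coordinates are independent, with $\mathbb E\zeta=\mu e_j$ and $\mathbb E\omega=s\omega_j$.

The divergence of $P_j$ from the uniform distribution is at most $\mu^2+Ks^2$. So for uniformly random $j$, the mutual information between $j$ and $n$ records is at most $0.18\log N$. By Fano's inequality for lists, any list of at most $N^{1/4}$ indices computed from the data contains $j$ with probability at most

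$$
\frac{0.18\log N+\log2}{0.75\log N}\le\frac12.\tag{8}
$$

**The means separate the candidates.** Choose a restricted isometry $A$ with $O(d)$ rows [23], so that $\frac12\|v\|\le\|Av\|\le\|v\|$ whenever $v$ has at most $d/\log N$ nonzero entries. With $\odot$ the entrywise product, define

$$
h(x,z)=\big(A(\zeta\odot\chi(x)),\ \omega/\sqrt K\big),\qquad m_j(x)=\mathbb E_{P_j}h(x,z)=\big(\mu\chi_j(x)Ae_j,\ s\omega_j/\sqrt K\big).
$$

Then $\|h\|\le\sqrt2$ and $h$ is 1-Lipschitz in $x$. For $i\ne j$, at every $x$,

$$
\|m_i-m_j\|^2\ge\tfrac14\mu^2(\chi_i^2+\chi_j^2)+s^2.
$$

Together with (i), this gives

$$
\|m_j\|\le2\|m_i-m_j\|,\qquad|\Phi_i-\Phi_j|\le60\|m_i-m_j\|.\tag{9}
$$

**The first block of the lower level.** Let $\rho=1/100$, and let $y$ have the dimension of $h$. For each $z$, apply Lemma B.1 on the subspace $\{(x,0)\}$, with value $0$ and gradient $(0,\rho h(x,z))$. Call the extension $E_z(x,y)$.

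For any distribution $Q$, the map $y\mapsto\mathbb E_Q\nabla_yE_z(x,y)$ is a $\frac1{20}$-contraction. Its fixed point $\tilde y_Q(x)$ is 1-Lipschitz in $x$ and has norm at most $2\rho$. Write $y_j=\tilde y_{P_j}$. From $\|y_j-\rho m_j\|\le\|y_j\|/20$ we get $\|y_j-\rho m_j\|\le\rho\|m_j\|/19$. By (9),

$$
\|y_i(x)-y_j(x)\|\ge\frac\rho2\|m_i(x)-m_j(x)\|\ge\frac{\rho}{120}|\Phi_i(x)-\Phi_j(x)|.
$$

Consequently, for all $i,j,x,x'$,

$$
|\Phi_i(x)-\Phi_j(x')|\lesssim\|y_i(x)-y_j(x')\|+\|x-x'\|.
$$

So for a small absolute constant $c_1$, the rule $\varphi(x,y_j(x))=c_1\Phi_j(x)$ defines a $\rho$-Lipschitz function on the union of the $N$ graphs. Extend it to all $(x,y)$ with the same Lipschitz constant.

**The last coordinate.** Apply Lemma B.1 on the graph $\{(x,y,t):t=\varphi(x,y)\}$, with value $t^2/2$ and gradient $(0,0,t)$. The hypotheses hold because $\varphi$ is $\rho$-Lipschitz. Call the extension $E$. With lower-level variable $(y,t)$, set

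$$
f=t,\qquad g=\tfrac12\|y\|^2+\tfrac12t^2-E_z(x,y)-E(x,y,t).
$$

Then $g$ is $0.9$-strongly convex in $(y,t)$ and has a $1.1$-Lipschitz gradient. At the point $y=\tilde y_Q(x)$, $t=\varphi(x,y)$, its lower-level gradient is $(y-\nabla_yE_z(x,y),0)$. This vector has norm at most 1 and mean zero under $Q$. So that point is the lower-level solution for $Q$, Assumption 2.1 holds, and $\Phi_{P_j}=c_1\Phi_j$.

Finally, given an estimator, list the indices $j$ for which its output has excess risk below $c_1\alpha$. By (ii) and (8), the true index is missing from the list with probability at least $1/2$. ∎

### B.2 Proof of Lemma 3.7

Let $p=1/M$, and let $C_0\ge1$ be an absolute constant fixed below. Let $\ell$ be the least even integer with $\ell\ge4C_0/\theta^2$, and let $k=\ell M/2$. Then $pk=\ell/2$ and $c\sqrt{Md}\le b/\ell\le\sqrt{Md}$. In particular, $k\le d$ for large $d$.

**Step 1: the sets.** Draw $N_0=\lfloor e^{b/\ell}/4\rfloor$ sets, each containing every $i\in[d]$ independently with probability $p$. For $J\subseteq[N_0]$, put

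$$
e_i(J)=|\{j\in J:i\in S_j\}|,\qquad Y_i(J)=\min\{e_i(J),\ell\}-p|J|.
$$

We show that, with positive probability, every set satisfies $||S_j|-b|\le\theta b$ and

$$
\|Y(J)\|^2\le C_0\,b\,|J|\qquad\text{whenever }|J|\le k.\tag{10}
$$

Fix such a $J$ and a coordinate $i$. Write $v=p|J|\le\ell/2$ and $X=e_i(J)-v$, so that $|Y_i|\le\min\{|X|,\ell\}$. We claim that $\mathbb Ee^{Y_i^2/4\ell}\le1+Cv/\ell$.

Suppose first that $v\ge1$. Bernstein's inequality gives $\mathbb P(|X|\ge a)\le2e^{-a^2/(2v+2a/3)}$, and $2v+2a/3\le2\ell$ for $a\le\ell$. Hence

$$
\mathbb Ee^{Y_i^2/4\ell}-1\le\frac1\ell\int_0^\ell a\,e^{-a^2/(4v+4a/3)}\,da\lesssim\frac v\ell.
$$

If $v\le1$, we use $\mathbb Ee^{\pm X}\le e^v$ to get

$$
\mathbb Ee^{Y_i^2/4\ell}-1\le\frac{\mathbb E[X^2e^{|X|/4}]}{4\ell}\lesssim\frac{\mathbb E\cosh X-1}{\ell}\lesssim\frac v\ell.
$$

The variables $Y_1(J),\dots,Y_d(J)$ are independent. With $C_0=4(C+1)$, Markov's inequality shows that (10) fails for $J$ with probability at most $e^{-b|J|/\ell}$. The sum over all nonempty $J$ is at most $1/3$. By Chernoff's bound, the size condition fails with probability at most $2N_0e^{-\theta^2b/3}\le1/2$. Fix sets with both properties.

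**Step 2: a capped linear map.** For $\lambda\in[0,\infty)^{N_0}$, define

$$
T(\lambda)=\int_0^\infty Y(\{j:\lambda_j>s\})\,ds.
$$

Equivalently, $T_i(\lambda)$ is the sum of the $\ell$ largest values $\lambda_j$ with $i\in S_j$, minus $p\|\lambda\|_1$. Thus each $T_i$ is convex.

Suppose $\lambda$ has at most $k$ nonzero entries, sorted as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$. By (10) and Cauchy–Schwarz,

$$
\|T(\lambda)\|\le\sqrt{C_0b}\sum_{a\le k}\lambda_{(a)}(\sqrt a-\sqrt{a-1})\lesssim\sqrt{b\log d}\,\|\lambda\|.\tag{11}
$$

Now let $\lambda,\lambda'$ be supported in one set $J$ with $|J|\le k$, and let $\Delta=\lambda-\lambda'$. If $e_i(J)\le\ell$, then $T_i$ is linear on such vectors, so

$$
T_i(\lambda)-T_i(\lambda')=T_i(\Delta_+)-T_i(\Delta_-).
$$

For every other coordinate,

$$
|T_i(\lambda)-T_i(\lambda')|\le|T_i(|\Delta|)|+2p\|\Delta\|_1.
$$

These other coordinates have $Y_i(J)\ge pk$, so by (10) there are at most $C_0b/(p^2k)$ of them. Also $\|\Delta\|_1^2\le k\|\Delta\|^2$. Together with (11), this gives

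$$
\|T(\lambda)-T(\lambda')\|\lesssim\sqrt{b\log d}\,\|\lambda-\lambda'\|.\tag{12}
$$

**Step 3: the detector.** For $u\in[0,1]^d$, let $\lambda(u)$ minimize

$$
Q_u(\lambda)=\frac b2\|\lambda\|^2+\theta b\|\lambda\|_1+\langle u,T(\lambda)\rangle
$$

over nonnegative vectors with at most $k$ nonzero entries. It has three properties.

*It is sparse.* Let $J$ be its support. For small $s>0$, we have $T(\lambda-s1_J)=T(\lambda)-sY(J)$. Optimality therefore gives

$$
\theta b|J|\le-\langle u,Y(J)\rangle\le\sqrt{C_0db|J|}.
$$

Hence $|J|\le C_0M/\theta^2\le k/2$.

*It detects negative deviations.* Put $D_j(u)=\frac1b\sum_{i\in S_j}u_i-\frac1d\sum_iu_i$. By sparsity, increasing any $\lambda_j$ is feasible. This increases $T_i$ at rate at most $1_{\{i\in S_j\}}-p$. Since $u\ge0$, optimality gives

$$
\lambda_j(u)\ge-D_j(u)-\theta.\tag{13}
$$

*It is Lipschitz.* The union $J$ of the supports of $\lambda=\lambda(u)$ and $\lambda'=\lambda(u')$ has size at most $k$. So $\lambda$ and $\lambda'$ minimize $Q_u$ and $Q_{u'}$ on $[0,\infty)^J$, where both functions are $b$-strongly convex. Adding the two strong convexity inequalities gives

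$$
b\|\lambda-\lambda'\|^2\le\langle u-u',T(\lambda')-T(\lambda)\rangle.
$$

By (12), $\|\lambda-\lambda'\|\lesssim\sqrt{\log d/b}\,\|u-u'\|$.

Set $\Xi(u)=\lambda(u)+\lambda(\mathbf 1-u)$. Since $|D_j(\mathbf 1)|\le\theta$, (13) gives $\Xi_j(u)\ge|D_j(u)|-2\theta$.

Discard the at most $k/2$ indices in the support of $\lambda(\mathbf 1)$. As $\lambda(0)=0$, we now have $\Xi(0)=0$. For large $d$, the number $N$ of remaining indices satisfies $b/2\ell\le\log N\le b/\ell$. Finally, $\Xi(u)-\Xi(u')$ has at most $2k\le d/\log N$ nonzero entries, so its two norms agree. ∎

### B.3 Proof of Theorem 3.5

The risks are nonincreasing in $n$, so we may assume $n\ge1000\sqrt d$.

**General convex hyperobjectives.** Apply Lemma 3.7 with

$$
M=\big\lfloor(\min\{n,d\}^2/d)^{1/3}\big\rfloor.
$$

For $t\in(0,1]$, let $u_i^t(x)=\min\{1,\,b(x_i)_+^2/t^2\}$. Define

$$
\tau_j(x)=\int_0^1\Big(\frac1b\sum_{i\in S_j}u_i^t(x)-\frac12\Big)_+dt,\qquad\tau_0(x)=\int_0^1\Big(\frac1d\sum_{i=1}^du_i^t(x)-\frac12\Big)_+dt.
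$$

Let $\nu_\pm(x)=\|x_\pm\|_1/\sqrt b$. For a scale $a>0$ chosen below, and $0\le j\le N$, put

$$
\Phi_j(x)=a\big[\,2\nu_-(x)+\max\{-\tau_j(x),\ \nu_+(x)-2\}\,\big].
$$

*Convexity.* Let $\phi$ be the concave function equal to $2s$ for $s\le0$, to $2s-s^2$ on $[0,1]$, and to $1$ for $s\ge1$. Direct integration gives

$$
\int_0^Tu_i^t(x)\,dt-2\sqrt b\,(x_i)_-=T\phi(\sqrt b\,x_i/T).
$$

Since $u_i^t$ is nonincreasing in $t$, it follows that for $j\ge1$,

$$
\tau_j(x)-\frac2{\sqrt b}\sum_{i\in S_j}(x_i)_-=\sup_{0<T\le1}\Big\{\frac1b\sum_{i\in S_j}T\phi(\sqrt b\,x_i/T)-\frac T2\Big\}.
$$

The expression in braces is jointly concave in $(x,T)$, so the supremum is concave in $x$. Hence $2\nu_--\tau_j$ is convex, and so is $\Phi_j$. Applied at $x_+$, the same formula shows that $\tau_j$ is 3-Lipschitz. The functions $\nu_\pm$ are $\sqrt M$-Lipschitz. So $\Phi_j$ is $3a\sqrt M$-Lipschitz.

*The map $\chi$.* Obtain $\check x$ from $x$ by clipping each coordinate to $[0,1/\sqrt b]$ and then projecting onto the ball of radius 2. Define

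$$
\psi(x)=\int_{\theta/M}^1\Xi(u^t(\check x))\,dt.
$$

The map $u^t$ is $(2\sqrt b/t)$-Lipschitz. By Lemma 3.7, $\|\psi(x)-\psi(x')\|_*\le\Lambda\|\check x-\check x'\|$ with $\Lambda=C\log^{3/2}d$. Since $\psi(0)=0$, the map $\chi=\psi/2\Lambda$ is 1-Lipschitz and bounded by 1.

*Condition (i).* If $\nu_+(x)\ge2$, then $\Phi_j(x)=\Phi_0(x)$. Suppose instead that $\nu_+(x)\le2$. The clipped vector then has squared norm at most 2, so $u^t(\check x)=u^t(x)$. Moreover,

$$
\frac1d\sum_iu_i^t(x)\le\frac{\nu_+(x)}{Mt}\le\frac14\qquad\text{for }t\ge8/M.\tag{14}
$$

We compare the integrands of $\tau_j$ and $\tau_0$ on three ranges.

- For $t\le\theta/M$, they differ by at most 1.
- For $\theta/M\le t\le8/M$, they differ by at most $\Xi_j(u^t)+2\theta$.
- For $t\ge8/M$, they differ by at most $\Xi_j(u^t)$, by (14) and $2\theta\le1/4$.

Thus, for every $x$,

$$
|\Phi_j(x)-\Phi_0(x)|\le2\Lambda a\,\chi_j(x)+17a\theta/M.\tag{15}
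$$

Choose

$$
a=\frac{c\,(Md)^{1/4}}{\Lambda\sqrt n}
$$

with $c$ small. Since $\log N\asymp\sqrt{Md}$ and $\theta/M=(Md)^{-1/4}/8$, (15) implies (i). Since $M^3d\le n^2$, we also have $3a\sqrt M\le1$ and $\log N\le n$. Finally, $\log N\le d^{2/3}\le d/2$.

*Condition (ii).* At the point $1_{S_j}/(2\sqrt b)\in\mathcal X$, we have $\tau_j\ge3/16$, $\nu_-=0$ and $\nu_+\le1$. So $\min_{\mathcal X}\Phi_j\le-3a/16$.

On the other hand, (14) gives $\Phi_0\ge-4a/M$ everywhere. By (15) and $M\ge100$,

$$
\Phi_j(x)\ge-a/16-2\Lambda a\,\chi_j(x).
$$

Excess risk below $a/16$ therefore forces $\chi_j(x)>1/(32\Lambda)$. Since $\|\chi(x)\|\le1$, this holds for at most $(32\Lambda)^2\le N^{1/4}$ indices.

Proposition 3.6 now gives $\mathcal R(n,d)\gtrsim a$. By the choice of $M$, we have $\Lambda a\asymp(\sqrt d/n)^{1/3}$ if $n\le d$, and $\Lambda a\asymp d^{1/3}/\sqrt n$ if $n\ge d$.

**Linear hyperobjectives.** Let $N=\lceil e^{\sqrt d/4}\rceil$ and $k=\lfloor\sqrt d\rfloor$. Draw $v_1,\dots,v_N$ uniformly from $\{\pm d^{-1/2}\}^d$. By the norm bound for subgaussian matrices [23] and a union bound, we can fix them so that any $k$ of them form a matrix of norm at most an absolute constant $C_1\ge1$. With $v_0=0$, put

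$$
\Phi_j(x)=a\max\{-\langle v_j,x\rangle,\ 2\|x\|-3\},\qquad a=c\,d^{1/4}/\sqrt n.
$$

These functions are convex, 1-Lipschitz, and linear on $\mathcal X$. They all coincide when $\|x\|\ge3$.

Let $\Pi$ be the projection onto $3\mathcal X$, and let $r=5C_1/\sqrt k$. Define $\psi_j(x)=(|\langle v_j,\Pi x\rangle|-r)_+$. Since $kr^2/2>9C_1^2$, fewer than $k/2$ entries of $\psi(x)$ are nonzero. So any two values of $\psi$ involve at most $k\le d/\log N$ vectors. It follows that $\psi$ is $C_1$-Lipschitz and bounded by $3C_1$ in $\|\cdot\|_*$.

We have $|\Phi_j-\Phi_0|\le a(\psi_j+r)$, which gives (i) with $\chi=\psi/3C_1$ and $c$ small. Excess risk below $a/2$ requires $\langle v_j,x\rangle>1/2$, which holds for at most $4C_1^2$ indices. This gives (ii), and Proposition 3.6 yields $\mathcal R_{\rm lin}(n,d)\gtrsim d^{1/4}/\sqrt n$. ∎

## C Proofs for Section 4

**Lemma C.1 (The penalty function).** Let $1/m\le t\le1/(2L^2)$, and let $S,S'$ be batches of size $m$ that differ in one record. At every $x$,

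$$
|W_S-\Phi_S|\lesssim t,\qquad\|\nabla W_S\|\lesssim1,\qquad|W_S-W_{S'}|\lesssim\frac1m,\qquad\|\nabla W_S-\nabla W_{S'}\|\lesssim\frac1{mt}.
$$

*Proof.* The function $G_S+tF_S$ is $(1/2L)$-strongly convex in $y$. Its minimizer $y_{S,t}$ satisfies $\|\nabla_yG_S(x,y_{S,t})\|\le tL$, so $\|y_{S,t}-y_S\|\le L^2t$. The first bound follows from

$$
F_S(x,y_{S,t})\le W_S(x)\le F_S(x,y_S).
$$

The second follows from the envelope formula

$$
\nabla W_S(x)=\nabla_xF_S(x,y_{S,t})+\tfrac1t\big[\nabla_xG_S(x,y_{S,t})-\nabla_xG_S(x,y_S)\big].\tag{16}
$$

Suppose $S'$ replaces $z$ by $z'$. Write $\Delta g=g(x,\cdot,z')-g(x,\cdot,z)$, and define $\Delta f$ likewise. Within distance $O(1)$ of $y_S$, the quantities $\Delta f$, $\nabla\Delta f$ and $\nabla\Delta g$ are $O(1)$. By strong convexity, both $y_S$ and $y_{S,t}$ move by $O(1/m)$. These movements change (16) by $O(1/mt)$, and the replaced summand changes it by $O(1/m)$. This proves the fourth bound.

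Evaluating each minimum at the minimizer for the other data set gives

$$
W_{S'}-W_S\le\frac1m\Big[\Delta f(y_{S,t})+\frac{\Delta g(y_{S,t})-\Delta g(y_{S'})}{t}\Big]\lesssim\frac1m,
$$

because $\|y_{S,t}-y_{S'}\|\lesssim t$. Symmetry gives the third bound. ∎

**Proof of Theorem 4.1.** Run $T=\lceil\alpha^{-2}\rceil$ steps on disjoint batches of size

$$
m=\Big\lceil\frac{Cd^{3/4}\sqrt{\log(2/\delta)}}{\varepsilon\alpha^3}+\frac{\sqrt d}{\alpha^6}\Big\rceil.
$$

Note that $1/\sqrt m\le t$.

**Privacy.** The point $U$ comes from the exponential mechanism with inverse temperature $\eta/\sigma^2=d^{3/4}/\alpha$ and sensitivity $O(1/m)$. So it is $\varepsilon/2$-DP. Given $U$, the Gaussian mechanism makes $\hat w$ $(\varepsilon/2,\delta)$-DP. Each record is used in one step only, and later steps post-process that step.

**Utility.** We have $\mathbb E\|\hat w\|^2\lesssim1+d\varsigma^2\lesssim1$. It remains to bound the bias.

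Fix $x$ and $S$. Let $q$ be the law of $U$, let $\gamma=\mathcal N(0,\sigma^2I)$, and put $\bar w=\mathbb E_q\nabla W_S(x+U)$. Integration by parts gives

$$
\mathbb E_qU=-\eta\bar w,\qquad\mathbb E_q\|U\|^2=\sigma^2d-\eta\,\mathbb E_q\langle\nabla W_S(x+U),U\rangle.
$$

Hence $\mathbb E_q\|U\|\lesssim\alpha$. The Gaussian log-Sobolev inequality gives $\mathrm{KL}(q\|\gamma)\lesssim\eta^2/\sigma^2$.

Let $e=x^*-x$ and $s=\alpha\eta$, and let $q'$ be the law of $U+se$. Then

$$
\mathrm{KL}(q'\|\gamma)-\mathrm{KL}(q\|\gamma)=\sigma^{-2}\big(-s\eta\langle\bar w,e\rangle+s^2\|e\|^2/2\big).
$$

Among all laws of $U$, the Gibbs measure $q$ minimizes $\mathbb E\,W_S(x+U)+(\sigma^2/\eta)\,\mathrm{KL}(\cdot\,\|\gamma)$. Comparing it with $q'$ yields

$$
\langle\bar w,e\rangle\le\frac1s\,\mathbb E_q\big[W_S(x+U+se)-W_S(x+U)\big]+2\alpha.\tag{17}
$$

Both $q$ and $q'$ satisfy $\sigma\,\mathrm{KL}(\cdot\,\|\gamma)\lesssim\eta^2/\sigma\le1$. By Lemmas 3.2 and C.1, replacing $W_S$ by $\Phi$ in (17) therefore costs $O((t+m^{-1/2})/s)=O(\alpha)$ in expectation over $S$. By convexity,

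$$
\frac1s\,\mathbb E_q\big[\Phi(x+U+se)-\Phi(x+U)\big]\le\mathbb E_q\big[\Phi(x^*+U)-\Phi(x+U)\big]\le\Phi^*-\Phi(x)+O(\alpha).
$$

Thus $\mathbb E\langle\hat w,x-x^*\rangle\ge\Phi(x)-\Phi^*-O(\alpha)$, and (2) completes the proof. ∎

## D Limitations

**Assumptions on problem structure.** The hard instances have Lipschitz gradients. We do not claim that they have Lipschitz Hessians or convex empirical hyperobjectives. Our results therefore do not decide the conjecture of [1] under either of those stronger assumptions.

**Computational efficiency.** These are sample complexity results. Algorithm 1 solves nonconvex subproblems, and Algorithm 2 samples from a density that need not be log-concave. We claim no polynomial running time for either.
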